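# Belief Propagation with Quantum Messages over Large Alphabets: Sharp LDPC Thresholds for Equal-Overlap Pure-State Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation with quantum messages (BPQM) was recently extended to symmetric $q$-ary pure-state channels. Its LDPC thresholds were estimated numerically on the channels whose output states have a common overlap $c\in[0,1]$. We determine these density-evolution thresholds to second order as the prime $q$ grows, for every fixed regular ensemble with bit degree $d_v\ge2$ and check degree $d_c\ge3$. The threshold is $\epsilon+(\kappa+o(1))/\ln q$, where $\epsilon$ is the erasure threshold and $\kappa>0$ is identified exactly. On these channels, BPQM therefore saves only $\kappa+o(1)$ nats of Holevo information per symbol over symbolwise unambiguous discrimination followed by erasure BP. No measurement on the computation tree saves more. The case $d_v=2$ also locates the reconstruction threshold of the ferromagnetic $q$-state Potts model on the $b$-ary tree, for fixed $b\ge2$, at $bc=1+(a_*+o(1))\ln b/\ln q$. The constant $a_*\approx2.54$ is defined by a Bessel integral.

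## I. Introduction

A classical–quantum channel supports reliable communication up to its Holevo capacity when the receiver measures many outputs jointly [1], [2]. BPQM builds such a measurement from local unitaries. It was proposed by Renes [3], is optimal for binary tree codes on pure-state channels (PSCs) [4], and can be analyzed by density evolution (DE) [5]. Mandal and Pfister [6] extended the algorithm and its DE to symmetric $q$-ary PSCs. For random regular LDPC codes with $d_v\ge3$, success of this DE implies vanishing block error [7].

The LDPC thresholds in [6] are computed for channels whose outputs have a common overlap $c$. For $q=3$ and the $(3,6)$ ensemble, the reported threshold is $c\approx0.70$ and the Holevo limit is $c\approx0.76$. A simpler receiver applies unambiguous state discrimination (USD) [8] to each symbol, which erases it with probability $c$, and then runs erasure BP. Its threshold is $\epsilon\approx0.43$ for every $q$. Thus BPQM closes most of the gap at $q=3$. We ask how large its gain can be on larger alphabets.

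Channel duality [9] connects this question to reconstruction on trees, as shown by Augustino et al. [10]. For $d_v=2$ the dual problem is reconstruction for the Potts model on a $b$-ary tree with copy probability $c$. Sly [11] treated fixed $q$ and large $b$. For fixed $b$, Mossel [12] proved that the threshold tends to $1/b$ as $q\to\infty$. The strongest converse we know in this regime is the relative-entropy contraction criterion of Gu and Polyanskiy [13]. We know of no earlier result that identifies the second-order term.

In this paper, we find that term for all fixed degrees $d_v\ge2$ and $d_c\ge3$, with matching upper and lower bounds. For $d_v=2$ the constant comes from a nonlinear integral equation, which we solve with Bessel functions (Theorem 8). For $d_v\ge3$ it is expressed through a scalar distributional recursion that does not involve $q$ (Theorem 13). As a consequence, BPQM recovers a vanishing fraction of the gap between USD and the Holevo limit on this channel family (Corollary 16). These are results about DE thresholds, and they do not constrain decoders that use the cycles of the Tanner graph.

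## II. Background

### A. Notation

Logarithms are natural and $L=\ln q$. The alphabet is $\mathbb Z_q$, with $q$ prime unless stated otherwise. The variable $U$ is uniform on $\mathbb Z_q$ and independent of everything else. We fix the degrees and write $k=d_v-1\ge1$ and $b=d_c-1\ge2$.

Asymptotic statements refer to $q\to\infty$. Constants $C$ depend only on quantities fixed before $q$. We write $O_P(1)$ for a tight family and $o_P(1)$ for one that tends to zero in probability.

### B. Preliminaries

We use the following results from [6]. A symmetric PSC has a circulant Gram matrix. Its eigenvalues, divided by $q$, form a distribution $\mu$ on $\mathbb Z_q$, the normalized eigen list. The Holevo information is $I=H(\mu)$, and the optimal symbol error is
$$P_{\rm err}=1-\tfrac1q\Big(\sum_j\sqrt{\mu(j)}\Big)^2 .$$

Bit node combining $\circledast$ convolves two lists. Check node combining $\boxtimes$ produces a herald $m$ with probability $\sum_j\mu_1(m+j)\mu_2(-j)$, and then the list proportional to $\mu_1(m+j)\mu_2(-j)$. The DE recursion is
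$$W^{(0)}=W,\qquad W^{(t+1)}=W\circledast\big[(W^{(t)})^{\boxtimes b}\big]^{\circledast k}.$$
The herald average $P_{\rm err}(W^{(t)})$ is the least error of any measurement that estimates the root symbol from the depth-$t$ computation tree.

### C. Equal-Overlap Pure State Channel

**Definition 1.** For $c\in[0,1]$, let $W_c$ be the PSC whose distinct outputs have inner product $c$. Its normalized eigen list is $\mu_c=c\,\delta_0+(1-c)/q$.

This is the family of [6], with $\lambda_0=1+(q-1)c$.

**Definition 2.** DE *succeeds* if $P_{\rm err}(W_c^{(t)})\to0$ as $t\to\infty$. The threshold $c_q$ is the supremum of the overlaps at which DE succeeds.

The erasure recursion and its threshold [14] are
$$f_c(x)=c\,z(x)^k,\qquad z(x)=1-(1-x)^b,\qquad \epsilon=\inf_{0<x\le1}\frac{x}{z(x)^k}.$$
For $k=1$ we have $\epsilon=1/b$.

## III. BPQM on the Equal-Overlap PSC

We represent eigen lists as posteriors in a classical inference problem. A good quantum message corresponds to an uninformative classical observation.

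**Definition 3.** An *observation* is a triple $(X,Y,E)$, where $X$ is uniform on $\mathbb Z_q$, $Y$ is observed, and $E\in\{0,1\}$ is a hidden flag. Observations are built as follows.

- *Start with parameter $x_0$.* With probability $x_0$, set $Y=X$ and $E=1$. Otherwise $Y$ is blank and $E=0$.
- *Check node.* Take $b$ inputs that share $X$ and are independent given $X$. Set $Y=(Y_i)_i$ and $E=\max_iE_i$.
- *Bit node.* Take $k$ independent inputs. With probability $c$ the node *copies* and $N=0$. Otherwise $N$ is uniform. Set $X=N+\sum_iX_i$ and $Y=(Y_i)_i$. Set $E=1$ exactly when the node copies and every $E_i=1$.

An iteration is a check step followed by a bit step.

Let $\mu$ be the posterior of $X$ given $Y$, and define
$$r(j)=q\,\mu(X+j),\qquad \xi=\ln r(0),\qquad \ell=L-\xi=-\ln\mu(X).$$

**Lemma 4.** For $x_0=1$, the posterior after $t+1$ iterations is distributed as the eigen list of $W_c^{(t)}$, up to a cyclic shift. For every $x_0$, the pair $(r,E)$ is independent of $X$, and its law is invariant under $j\mapsto vj$ for $v\ne0$. Given $E=0$, $X$ is uniform and independent of $Y$. The probability of $E=1$ evolves by $f_c$.

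The first statement is a case of the correspondence in [9], [10]. Next, let $u=1-\mathbb E[q\min_j\mu(j)]$, which is the USD failure probability of the quantum message. Call one observation *weaker* than another if its $Y$ can be simulated from the other's.

**Lemma 5.**

(a) One iteration sends $u$ to at most $f_c(u)$.

(b) Iterations preserve the order "weaker", and weakening does not increase $u$. An observation with $u\le x_0$ is weaker than the start observation with parameter $x_0$.

(c) DE succeeds if and only if $u\to0$ from $x_0=1$. Success at $c$ implies success at every smaller overlap.

**Lemma 6.**

(a) For $g\ge0$, $\mathbb Eg(r(0))=\mathbb E[r(U)g(r(U))]$. For $v\ge0$, both $\mathbb P(\xi<-v)$ and $\mathbb P(E=0,\xi>v)$ are at most $e^{-v}$.

(b) At a check node, $r=Z^{-1}\prod_ir_i$ with $Z=Z_0+Z_1$, where
$$Z_0=\tfrac1q\prod_ir_i(0),\qquad Z_1=\tfrac1q\sum_{j\ne0}\prod_ir_i(j).$$
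We have $\mathbb E[1/Z]\le1$. Given the values $r_i(0)$ and the flags, $Z_1$ has mean at most $2^b$.

(c) At a bit node that copies, $e^{-\ell}=\mu_c(0)\prod_ie^{-\ell_i}+Z_2$. Here $Z_2\ge0$ has mean at most $1/(q-1)$ given the $\ell_i$ and the flags.

The proofs of these lemmas are in Appendix A.

**Remark 7.** By the invariance in Lemma 4, nonzero edge coefficients do not change the DE. The thresholds below hold for every choice of coefficients.

## IV. Density Evolution Thresholds

### A. Bit Degree Two

For $k=1$, Definition 3 is the Potts model on the $b$-ary tree. Each child copies its parent's color with probability $c$, and otherwise takes a uniform color. *Reconstruction* holds if the posterior of the root, given the colors at depth $t$, does not tend to uniform as $t\to\infty$. Thus $c_q$ is the reconstruction threshold, which is also defined for composite $q$ [12].

Let $J_1$ be the Bessel function of the first kind, and set
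$$a_*=\inf\Big\{a>0:\ \tan\frac\alpha2\int_0^a e^{v\cos\alpha}J_1(v\sin\alpha)\frac{dv}{v}=1\ \text{ for some }\alpha\in(0,\pi)\Big\}.\tag{1}$$
Numerically $a_*\approx2.54$. The proofs do not use this value.

**Theorem 8.** Fix $b\ge2$. As $q\to\infty$ through all integers, the reconstruction threshold of the ferromagnetic Potts model on the $b$-ary tree satisfies
$$c_q=\frac1b\Big(1+(a_*+o(1))\frac{\ln b}{\ln q}\Big).$$
For prime $q$, this is the BPQM threshold of the $(2,b+1)$ ensemble.

For comparison, the criterion of [13] cannot yield a constant above $1$ in place of $a_*$. To see this, test the contraction coefficient on $\eta\delta_0+(1-\eta)/q$ with $\eta$ small.

Put $T=L/\ln b$. Informally, the evidence $\xi/L$ for the true color falls by $1/T$ along a copying edge, adds when two branches meet, and is capped at $1$. This is a capped version of the Derrida–Retaux recursion [15]. We describe its stationary states by the equation
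$$n(x)=(a-m)G(x)+\tfrac12Q(x),\qquad 0\le x\le1,\tag{2}$$
where $n$ is a function on $[0,1]$ and
$$m=\int_0^1n,\qquad G(x)=\int_x^1n,\qquad Q(x)=\iint_{y+y'>x}n(y)n(y')\,dy\,dy'.$$
Call $a>0$ *admissible* if (2) has a continuous solution $n\ge0$ that is not identically zero.

**Lemma 9.** The infimum of the admissible values is $a_*$, and $1\le a_*<3$. Every such solution has $n(1)>0$.

**Lemma 10.** Fix $a>0$ and let $bc=1+a/T$. If reconstruction holds for infinitely many $q$, then $a$ is admissible.

**Lemma 11.** If $a$ exceeds an admissible value, then reconstruction holds at $bc=1+a/T$ for all large $q$.

Theorem 8 follows from these three lemmas and monotonicity in $c$. They are proved in Appendix B.

### B. Bit Degree at Least Three

Let $k\ge2$. The function $xz'/z=b/\sum_{i=0}^{b-1}(1-x)^{-i}$ decreases from $1$ to $0$, with negative derivative on $(0,1)$. Hence $x/z^k$ has a unique, nondegenerate minimum $x_*$, at which $kxz'/z=1$. Define
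$$A_v=\frac{k-1}{kx_*},\qquad A_c=\frac{b-1}{1-x_*},\qquad \rho=\frac{A_c}{A_v}.$$
Then $f_\epsilon'(x_*)=1$ and $A:=A_c-A_v=-f_\epsilon''(x_*)>0$. In particular, $\rho>1$.

The constant also involves a recursion $\mathcal T$ on laws of pairs $(\beta,E)\in[0,1]\times\{0,1\}$. Call such a law *consistent* if $\mathbb P(E=1)=x_*$ and $\mathbb P(E=0\mid\beta)=\beta$. The flags evolve as in Definition 3 with $c=\epsilon$, and $\beta$ evolves as follows.

- A check node is *marked* if at least two of its input flags are $1$. It then outputs $\beta=0$.
- At an unmarked check node, $\beta^{-1}-1=\sum_i(\beta_i^{-1}-1)$.
- At a bit node, $1-\beta=\epsilon\prod_i(1-\beta_i)$.

Marking plays the role of verification in the decoders of [16], [17].

**Lemma 12.** There is a consistent law $\pi$ such that $\mathcal T^d\pi_0\to\pi$ weakly as $d\to\infty$, uniformly over consistent $\pi_0$.

For independent pairs with law $\pi$, put
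$$J=\mathbb E\Big[\ln\Big(1+\beta_1\sum_{i=2}^b(\beta_i^{-1}-1)\Big)\ \Big|\ E_1=1,\ E_2=\dots=E_b=0\Big].$$
Consistency and Jensen's inequality give $0\le J\le\ln\big(1+(b-1)x_*/(1-x_*)\big)$.

**Theorem 13.** Fix $d_v\ge3$ and $d_c\ge3$. As $q\to\infty$ through the primes,
$$c_q=\epsilon+\frac{\kappa+o(1)}{\ln q},\qquad \kappa=\epsilon\Big(\ln\frac1\epsilon+J\Big)\frac{\ln\rho}{\rho-1}.$$

For the $(3,6)$ ensemble, $\epsilon\approx0.4294$ and $\rho\approx2.82$. The bounds on $J$ give $0.20<\kappa<0.43$.

Fix $\theta>0$ and let $c=\epsilon+\theta/L$. For large $q$, the map $f_c$ has two positive fixed points $x_-<x_*<x$, both within $O(L^{-1/2})$ of $x_*$. With $\sigma=x-x_*$, Taylor expansion gives
$$\tfrac A2\sigma^2=(1+o(1))\frac{x_*\theta}{\epsilon L},\qquad f_c'(x)=1-A\sigma+o(\sigma).\tag{3}$$

Run the iteration from $x_0=x$, so that $\mathbb P(E=1)=x$ at all times. Let $y=\min(1,\ell/L)$ when $E=1$, and let $y=1$ when $E=0$. After $t$ iterations, define
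$$w_t=\mathbb E[\varphi(y);E=1],\qquad \varphi(y)=\frac{\rho^y-1}{\rho-1}.$$
Note that $w_0=0$. The base $\rho$ makes the saturation terms of the two node types cancel.

**Lemma 14.** For all $t$, $w_{t+1}\le w_t+C(w_t^2+1/L)$. Along any sequence with $q\to\infty$, $t\to\infty$ and $\max_{t'\le t}w_{t'}\to0$,
$$w_{t+1}-w_t=\frac A2(w_t-\sigma)^2+\frac{x_*(\kappa-\theta)}{\epsilon L}+o\Big(w_t^2+\frac1L\Big).\tag{4}$$

**Lemma 15.** If DE succeeds at $c$, then $w_t\to x$. Conversely, fix $\eta>0$. For all large $q$, if $w_t\ge\eta$ for some $t$, then DE succeeds at $c$.

Lemmas 12, 14 and 15 are proved in Appendix C.

*Proof of Theorem 13.* Let $\theta>\kappa$, and suppose that DE succeeds for infinitely many $q$. By Lemma 15 there is a first $t$ with $w_{t+1}>\sigma$. Up to that time, $w$ grows by at most $C/L$ per iteration. Hence $t\to\infty$ and $w_t=\sigma+O(1/L)$. Then (4) gives $w_{t+1}<w_t$ for large $q$, a contradiction.

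Now let $0<\theta<\kappa$, and suppose that DE fails for infinitely many $q$. Along these $q$, Lemma 15 gives $\sup_tw_t\to0$. Since $w_t$ is bounded, we can choose $t\ge q$ with $w_{t+1}-w_t\le L^{-2}$. But $w_t^2\le2(w_t-\sigma)^2+O(1/L)$, so the right side of (4) is at least a positive multiple of $1/L$. This is again a contradiction. Monotonicity in $c$ completes the proof. ∎

### C. Comparison with USD and the Holevo Limit

For $d_v=2$, put $\kappa=a_*(\ln b)/b$.

**Corollary 16.** Fix $2\le d_v<d_c$, and let $R=1-d_v/d_c$. As $q\to\infty$ through the primes,
$$I(W_\epsilon)-I(W_{c_q})\to\kappa,\qquad I(W_{c_q})-RL=\Big(\frac{d_v}{d_c}-\epsilon\Big)L+O(1),$$
and $d_v/d_c-\epsilon>0$.

*Proof.* Directly from $\mu_c$, we have $I(W_c)=(1-c)L-c\ln c-(1-c)\ln(1-c)+o(1)$ uniformly near $\epsilon$. Now apply Theorems 8 and 13. Finally, $\epsilon z^k\le x$, with strict inequality almost everywhere. Integrating against $dz$ gives $\epsilon/d_v<1/d_c$. ∎

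## V. Conclusion

On equal-overlap channels with fixed regular degrees, BPQM gains a bounded number of nats over symbolwise USD, and we have identified the limiting gain. Its distance from the Holevo limit grows like $\ln q$. Because BPQM is optimal on the computation tree, different node operations or edge coefficients cannot reduce this distance. We have not bounded the rate of the $o(1)$ terms, and we have not treated negative overlaps or irregular ensembles.

## Appendix A: The Inference Problem

### A. Proof of Lemma 4

An affine map $X\mapsto vX+v'$ with $v\neq0$ acts recursively on observations. At a check node, apply it to every input. At a bit node, multiply $N$ and all inputs by $v$, and shift the first input by $v'$. This preserves the joint law and the flags, which proves the independence and invariance claims. In particular, the pairs $(r_i,E_i)$ entering a check node are independent.

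By Bayes' rule, a bit node convolves the input posteriors with $\mu_c$, and a check node multiplies them. In the DE check rule, draw $X_i\sim\mu_i$ independently. The herald is $X_1+X_2$, and the output list is the conditional law of $-X_2$. Centered at $-X_2$, this list is proportional to $\mu_1(X_1+j)\mu_2(X_2-j)$. Invariance under $j\mapsto-j$ identifies it in law with the product rule. The first iteration from $x_0=1$ gives a shift of $\mu_c$, so the first claim follows by induction.

If a check node has $E=0$, then all its observations are independent of $X$. If a bit node has $E=0$, then one summand of $X$ is uniform and independent of the other summands and of $Y$. The recursion for $\mathbb P(E=1)$ is immediate. ∎

### B. Proof of Lemma 5

Introduce a new flag by $\mathbb P(E'=0,X=j\mid Y)=\min_i\mu(i)$. It is independent of $X$ and equals $1$ with probability $u$. Given $E'=0$, $X$ is independent of $Y$. Propagating this flag for one iteration gives an event of probability $1-f_c(u)$ on which $X$ is uniform and independent of $Y$. This proves (a).

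To simulate $Y$ from the start observation with parameter $u$, draw it conditionally on $E'=0$ after a blank, and conditionally on $(X,E'=1)$ otherwise. A larger parameter is first reduced by erasing. Simulations can be applied to each input of a node, and $\min_j\mu(j)$ is concave in $\mu$. This proves (b).

For fixed $q$, both $u\to0$ and $P_{\rm err}\to0$ say that $\mu$ tends to uniform in probability. Also, $W_{cc'}$ has the same Gram matrix as $W_c\circledast W_{c'}$. So $W_c$ is obtained from $W_{cc'}$ by discarding a system, and optimality on the tree gives (c). ∎

### C. Proof of Lemma 6

(a) The identity holds because $X\sim\mu$ given $Y$. It gives $\mathbb Ee^{-\xi}\le1$. Lemma 4 gives $\mathbb E[e^\xi\mid E=0]=1$. Apply Markov's inequality to both.

(b) The quantity $Z$ is the density of the joint law of $(Y_i)_i$ with respect to the product of its marginals, so $\mathbb E[1/Z]\le1$. For $j\ne0$, symmetry gives $\mathbb E[r_i(j)\mid r_i(0),E_i]=(q-r_i(0))/(q-1)\le2$. Now use independence of the inputs.

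(c) Center each of the $k+1$ convolution factors at its true value. The term $Z_2$ sums their product over nonzero tuples $(j_0,\dots,j_k)$ with sum zero. We may dilate the factors by independent uniform $v_i\ne0$ without changing the conditional law. For each nonzero tuple, $\mathbb P(\sum_iv_ij_i=0)\le1/(q-1)$. ∎

## Appendix B: Bit Degree Two

The only symmetry used here is invariance of the Potts model under permutations of colors. Thus $q$ need not be prime.

### A. Proof of Lemma 9

Differentiating (2) shows that it is equivalent to
$$n'=(m-a)n-\tfrac12\,n*n,\qquad n(0)=am-\tfrac12m^2,\qquad m=\int_0^1n,$$
where $(n*n)(x)=\int_0^xn(y)n(x-y)\,dy$. By Gronwall's inequality, $m-a$ and $n(0)$ determine $n$. A nonzero nonnegative solution therefore has $n(0)>0$, which means $0<m<2a$.

Write $m=a(1+\cos\alpha)$ and $\omega=a\sin\alpha$ with $\alpha\in(0,\pi)$. Then $n(0)=\omega^2/2$.

The function $g(x)=\omega J_1(\omega x)/x$ has $g(0)=\omega^2/2$ and Laplace transform $\hat g(s)=\sqrt{s^2+\omega^2}-s$. Since $s\hat g-\omega^2/2=-\hat g^2/2$, it solves $g'=-g*g/2$. Hence
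$$n(x)=e^{ax\cos\alpha}\,\omega J_1(\omega x)/x .$$
The remaining condition $\int_0^1n=m$ is the equation in (1).

Conversely, a solution of that equation with $a\le3$ gives a positive $n$, because the first positive zero of $J_1$ exceeds $3$. Such a solution exists at $\alpha=\pi/2$ with $a<3$, since the alternating series gives
$$\int_0^3\frac{J_1(v)}v\,dv>\frac32-\frac{27}{48}+\frac{243}{1920}-\frac{2187}{129024}>1.$$
So the infimum of the admissible values is $a_*<3$.

For $a\le1$, the bound $|J_1(v)|\le v/2$ shows that the left side in (1) is at most $\frac12(1-\cos\alpha)\max(1,e^{\cos\alpha})<1$. Thus $a_*\ge1$.

Finally, a nonzero nonnegative solution is analytic, and hence positive almost everywhere. Therefore $n(1)=Q(1)/2>0$. ∎

### B. Proof of Lemma 10

Work along a sequence of $q$ for which reconstruction holds. By backward martingale convergence, the root posterior has a limit as the depth grows. Let $r$ be its centered version. It satisfies the identity in Lemma 6(a) and the distributional equation
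$$r(j)=\frac1Z\prod_{i=1}^bs_i(j),\qquad s_i(j)=1-c+c\,r_i(j+N_i).$$
Here the $r_i$ are independent copies of $r$, the normalizer satisfies $Z\ge(1-c)^b$, and $\mathbb E[1/Z]\le1$.

Put $M=\mathbb E\xi/L>0$. Then $ML$ is the limiting mutual information between the root and the leaves. So $M$ is at most the probability that the root starts an infinite path of copying edges. These edges form a branching process with mean $1+a/T$, and hence $M=O(1/L)$.

**Step 1: Compactness.** We begin with the relative-entropy comparison behind [13]. Let $\Lambda(r)=r\ln r-r+1$. By Lemma 6(a),
$$\mathbb E\xi=\mathbb E\Lambda(r(U)),\qquad \mathbb E\ln s_i(0)=\mathbb E\Lambda(1-c+cr(U)).$$
Jensen's inequality gives $\mathbb E\ln Z\ge0$. So $g(r)=c\Lambda(r)-\Lambda(1-c+cr)$ satisfies
$$\mathbb Eg(r(U))\le(c-1/b)ML=O(M).$$

We have $g(1)=g'(1)=0$ and $g''(r)=c(1-c)/[r(1-c+cr)]$. Hence $g\ge h/C$, where $h(r)=\min\{|r-1|,(r-1)^2\}$. It follows that $\mathbb Eh(r(U))=O(M)$, and therefore
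$$\mathbb E|r(U)-1|=O(\sqrt M),\qquad \mathbb P(\xi>1)=\mathbb E[r(U);r(U)>e]=O(M).\tag{5}$$

Let $\nu_q$ be $1/M$ times the law of $\xi/L$ restricted to $\{\xi>1\}$. Its total mass $m_q$ is bounded. Since $\Lambda(r)=r\ln r\cdot\mathbf 1\{r>e\}+O(h(r))$, we have $\int x\,d\nu_q=1+O(1/L)$.

Pass to a subsequence along which $\nu_q\to\nu$ weakly on $[0,1]$ and $(b-1)cMT\to\tau\in[0,\infty)$. Then $\int x\,d\nu=1$.

**Step 2: The limiting equation.** Let $\psi$ be continuously differentiable on $(-\infty,1]$ and zero on $(-\infty,\delta]$, for some $\delta>0$. For large $q$, $\mathbb E\psi(\xi/L)=M\int\psi\,d\nu_q$. We evaluate the same expectation through the recursion.

Call child $i$ *active* if its edge copies and $\xi_i>1$. This has probability $cMm_q$. By (5), Lemma 6(a) and the symmetry of the wrong colors,
$$\mathbb E\big[|s_i(j)-1|;\ i\text{ inactive}\big]=O(\sqrt M)\quad\text{for every }j,\tag{6}$$
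$$\mathbb P\big(s_i(0)>v,\ i\text{ inactive}\big)=O(M/v)\quad\text{for }v\ge e.$$
We split according to the number of active children.

*No active child.* A nonzero value of $\psi(\xi/L)$ requires some $s_i(0)\ge q^{\delta/b}/C$. This case contributes $O(Mq^{-\delta/b})=o(M/L)$.

*One active child*, say child $1$. Write
$$Z-1=\frac1q\sum_js_1(j)\Big(\prod_{i\ge2}s_i(j)-1\Big).$$
The values $s_1(j)$ average to $1$. By (6), $|Z-1|$ has conditional mean $O(\sqrt M)$ given child $1$. Both $Z$ and the $s_i(0)$ are bounded below, so $|\xi-\ln s_1(0)|$ also has conditional mean $O(\sqrt M)$. Moreover, uniformly in $\xi_1$,
$$\psi\Big(\frac{\ln s_1(0)}L\Big)=\psi\Big(\frac{\xi_1}L\Big)-\frac1T\psi'\Big(\frac{\xi_1}L\Big)+o(1/L).$$
This case contributes
$$bcM(1-cMm_q)^{b-1}\Big[\int\psi\,d\nu_q-\frac1T\int\psi'\,d\nu_q+o(1/L)\Big].$$

*Two active children*, say $1$ and $2$. Condition on this event and on $\xi_1,\xi_2$. The argument for Lemma 6(b) gives $Z_1=O_P(1)$. Since $Z\ge\max\{Z_0,(1-c)^b\}$, we get $\ln Z=(\ln Z_0)_++O_P(1)$. With (6), this yields $\xi=\min(L,\xi_1+\xi_2)+O_P(1)$. This case contributes
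$$\binom b2c^2M^2\Big[\iint\psi(\min(1,x+y))\,d\nu_q\,d\nu_q+o(1)\Big].$$

*Three or more active children.* This case contributes $O(M^3)=o(M/L)$.

Add the four cases, subtract $M\int\psi\,d\nu_q$, and multiply by $T/M$. With $m=\nu([0,1])$, the limit is
$$\int\psi'\,d\nu=(a-\tau m)\int\psi\,d\nu+\frac\tau2\iint\psi(\min(1,x+y))\,d\nu\,d\nu.\tag{7}$$

**Step 3: Identification.** An atom of $\nu$ at $0$ cancels from (7), so remove it. Let $G(v)=\nu((v,1])$ and $Q(v)=(\nu\otimes\nu)\{x+y>v\}$. The right side of (7) equals
$$\int_0^1\psi'(v)\big[(a-\tau m)G(v)+\tfrac\tau2Q(v)\big]\,dv .$$
The function $\psi'$ is an arbitrary continuous function vanishing near $0$. Hence $\nu$ has the bounded density $n=(a-\tau m)G+\tau Q/2$. It follows that $G$, $Q$ and $n$ are continuous.

If $\tau=0$, then $G'=-aG$ and $G(1)=0$. This forces $\nu=0$, contradicting $\int x\,d\nu=1$. So $\tau>0$, and $\tau n$ is a nonzero nonnegative solution of (2). ∎

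### C. Proof of Lemma 11

Let $n$ solve (2) for an admissible value $a'<a$. Choose $\eta\in(0,1)$ and $\vartheta>1$ with $\vartheta a'<(1-\eta)a$. Put $K=\lfloor(1-\eta)T\rfloor$. Then $bc=1+a''/K$, where $a''\to(1-\eta)a$.

Give every color $j$ a score at every vertex $v$. At an observed leaf, set $S_v(j)=K\,\mathbf 1\{X_v=j\}$. At any other vertex, set
$$S_v(j)=\min\Big(K,\sum_{v'\text{ child of }v}(S_{v'}(j)-1)_+\Big).$$

**The true color.** Its score stochastically dominates the monotone recursion
$$S'=\min\Big(K,\sum_{i=1}^bB_i(S_i-1)_+\Big),\tag{8}$$
started from $K$, where the $B_i$ are independent Bernoulli$(c)$ variables. We construct a law that (8) increases stochastically.

Put $\gamma=\vartheta b/(b-1)$. Let $S=\lceil Kx\rceil$, where $x$ has density $\gamma n/K$ on $(0,1]$ and is $0$ otherwise. For $1\le i\le K$ and $s=i/K$, uniformly in $i$,
$$\mathbb P(S\ge i)=\frac\gamma KG(s)+\frac\gamma{K^2}\big(n(s)+o(1)\big).$$

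Each summand in (8) is nonzero with probability $p=c\gamma G(1/K)/K$, and $(b-1)p=(\vartheta m+o(1))/K$. Retaining the cases of one and two nonzero summands gives
$$\mathbb P(S'\ge i)\ge bc(1-p)^{b-1}\frac\gamma KG(s)+\binom b2c^2\frac{\gamma^2}{K^2}\big(Q(s)+o(1)\big).$$
Subtract, and use (2) with parameter $a'$:
$$\mathbb P(S'\ge i)-\mathbb P(S\ge i)\ge\frac\gamma{K^2}\big[(\vartheta-1)n(s)+(a''-\vartheta a')G(s)+o(1)\big].$$

By Lemma 9, $n(1)>0$, so $G>0$ on $[0,1)$. The bracket is therefore positive for all $s\in[0,1]$ when $q$ is large. By induction on the depth,
$$\mathbb P\big(S_{\rm root}(j)>0\mid X_{\rm root}=j\big)\ge\gamma m/K .$$

**A wrong color.** Put $B=b^{1+\eta}$, so that $B^K\le q^{1-\eta^2}$. For a vertex at height $h$, let $\phi_h=\mathbb E[B^{S_v(j)}\mid X_v\ne j]-1$. Then $\phi_0=0$.

Given $X_v\ne j$, each child has color $j$ with probability at most $1/q$. Also $B^{(S-1)_+}-1\le(B^S-1)/B$. Conditional independence of the children gives
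$$\phi_{h+1}\le\Big(1+\frac{\phi_h+q^{-\eta^2}}B\Big)^b-1.$$
Since $b<B$, induction gives $\phi_h\le Cq^{-\eta^2}$ for all $h$ when $q$ is large. Hence
$$\mathbb P\big(S_{\rm root}(j)>0\mid X_{\rm root}\ne j\big)\le Cq^{-\eta^2}.$$

For large $q$, this is less than $\gamma m/(2K)$. The test $S_{\rm root}(j)>0$ thus has a positive advantage that is uniform in the depth, so reconstruction holds. ∎

## Appendix C: Bit Degree at Least Three

For a bit output with $E=1$, define its *witness tree* as follows. Visit all $k$ check nodes below it. Stop at the marked ones. From each unmarked one, continue to its unique input with flag $1$, and repeat.

When the flag probability $x$ is a fixed point of $f_c$, this is a branching process with offspring law ${\rm Bin}(k,p)$. Here $p=xz'(x)/z(x)$ and $kp=f_c'(x)$. In both cases considered below, $kp\le1$. So the probability of reaching depth $d$ is at most some $\delta_d$, where $\delta_d\to0$ and $\delta_d$ depends only on $k$ and $d$.

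### A. Proof of Lemma 12

Consider a tree of $d$ iterations with independent leaves of law $\pi_0$. Let $V$ be its set of marked checks. By Bayes' rule, the root value computed by $\mathcal T^d$ is
$$\beta=\mathbb P(E=0\mid V,\ \text{the leaf values of }\beta).$$

Let $\beta^{(d)}=\mathbb P(E=0\mid V)$. The flag process is stationary, so the trees of all depths can be placed on one probability space. There $\beta^{(d)}$ is a bounded martingale in $d$. Define $\pi$ as the joint law of its limit and $E$. It suffices to prove $\mathbb E|\beta-\beta^{(d)}|\le2\delta_d$.

Given $V$, the flags form a Markov process down the tree. Couple two copies, with root flags $1$ and $0$, from the top down. Below any vertex where the copies agree, make them identical.

Suppose a bit node has flags $(1,0)$. All its checks have flag $1$ in the first copy, and any check with flag $0$ in the second copy is unmarked. Suppose an unmarked check has flags $(1,0)$. Exactly one of its inputs has flag $1$ in the first copy, and none does in the second. Thus all disagreements lie in the witness tree of the first copy.

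Let $P_1,P_0$ be the laws of the leaf data given $V$ and the two root flags. Then
$$\mathbb E\big[|\beta-\beta^{(d)}|\ \big|\ V\big]=2\beta^{(d)}(1-\beta^{(d)})\,d_{\rm TV}(P_1,P_0).$$
The coupling bounds the right side by $2\,\mathbb P(E=1,\text{ the witness tree reaches depth }d\mid V)$. Average over $V$. ∎

### B. Proof of Lemma 14

Write $w=w_t$. Since $y/C\le\varphi(y)\le y$, the quantity $\mathbb E[y;E=1]$ is comparable to $w$. The symbol $\Delta$ denotes any variable with $\mathbb P(|\Delta|>v)\le Ce^{-v/C}$, uniformly in $q$ and $t$.

**Step 1: A piecewise linear approximation.** Lemma 6(a) gives $\xi=L(1-y)+\Delta$. At a check node, Lemma 6(b) gives $\ln Z=(\ln Z_0)_++\Delta$. Its output therefore satisfies
$$\ell=\Big(L-\sum_j\xi_j\Big)_++\Delta=L\hat y+\Delta,\qquad \hat y=\Big(\sum_{j=1}^by_j-b+1\Big)_+.\tag{9}$$
Let $\hat y_1,\dots,\hat y_k$ be these quantities for the checks entering a bit node. By Lemma 6(c), on the event that the output flag is $1$,
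$$y_{\rm out}=\bar y+\Delta/L,\qquad \bar y=\min\Big(1,\sum_i\hat y_i\Big).\tag{10}$$

We will use the inequality $(\sum_{j=1}^hy_j-h+1)_+\le\prod_jy_j$ for numbers in $[0,1]$. Put
$$D=\mathbb E\big[\varphi((y_1+y_2-1)_+);E_1=E_2=1\big]=O(w^2).$$
Write $z=z(x)$ and $z'=z'(x)$. Splitting by the number of inputs with flag $1$, a check output satisfies
$$\mathbb E[\varphi(\hat y);E=1]=z'w+\binom b2(1-x)^{b-2}D+O(w^3).\tag{11}$$

Also $\varphi(\bar y)\le\sum_i\varphi(\hat y_i)+C\sum_{i<j}\hat y_i\hat y_j$. Together with (10), (11) and $ckz^{k-1}z'=f_c'(x)\le1$, this proves the first assertion. From now on, work along a sequence as in the second assertion.

**Step 2: Tightness.** We claim that $\ell=O_P(1)$ on $\{E=1\}$, at time $t$ and at each time $t-d'$ with $d'$ fixed.

Unfold $d$ iterations. Except with probability $\delta_d$, the witness tree ends within them. Its nodes obey the following bounds.

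- At a bit node, $\ell\le\sum_i\ell_i+\ln(1/c)$, by Lemma 6(c).
- At an unmarked check, (9) bounds $\ell$ by the value at its flagged input plus $O_P(1)$.
- At a marked check, $\hat y=0$ unless a flagged input has $y>1/2$. This has probability $o(1)$ by the hypothesis on $w$. Thus $\ell=O_P(1)$.

Summing over the finitely many nodes, and then letting $d$ grow, proves the claim.

**Step 3: The main term.** For $y_1,y_2\in[0,1]$, direct calculation gives
$$\varphi(\min(1,y_1+y_2))=\varphi(y_1)+\varphi(y_2)+\Gamma(y_1,y_2),$$
$$\Gamma(y_1,y_2)=(\rho-1)\varphi(y_1)\varphi(y_2)-\rho\,\varphi((y_1+y_2-1)_+).$$

For $k$ inputs, consider the remainder
$$F=\varphi(\bar y)-\sum_i\varphi(\hat y_i)-\sum_{i<j}\Gamma(\hat y_i,\hat y_j).$$
It is Lipschitz and vanishes when at most two inputs are nonzero. If $\sum_i\hat y_i\le1$, it consists of products of three or more values $\varphi(\hat y_i)$. Otherwise the largest input is at least $1/k$. In both cases, $|F|$ is at most $C$ times the product of the largest and third largest inputs.

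For two independent check outputs and any fixed $K$,
$$\mathbb E[\min(\hat y_1,\hat y_2);E_1=E_2=1]=\int_0^1\mathbb P(\hat y>v,E=1)^2\,dv\le\frac KL+Cw\,\mathbb P\Big(\hat y>\frac KL,E=1\Big).$$
By Step 2, the last probability is arbitrarily small for large $K$. Hence $\mathbb E[|F|;E_{\rm out}=1]=o(w^2+1/L)$.

Marked checks contribute only $O(w^2)$ to the mean of $\hat y$, and $|\Gamma(y_1,y_2)|\le Cy_1y_2$. Therefore
$$\mathbb E[\Gamma(\hat y_1,\hat y_2);E_1=E_2=1]=z'^2\big((\rho-1)w^2-\rho D\big)+O(w^3).$$

The identities $f_\epsilon'(x_*)=1$ and $kx_*z'(x_*)=z(x_*)$ imply
$$ckz^{k-1}\binom b2(1-x)^{b-2}\to\frac{A_c}2,\qquad c\binom k2z^{k-2}z'^2\to\frac{A_v}2 .$$
The limiting coefficient of $D$ is $(A_c-\rho A_v)/2=0$. Combining these estimates with (11), we obtain
$$\mathbb E[\varphi(\bar y);E_{\rm out}=1]=f_c'(x)w+\tfrac A2w^2+o(w^2+1/L).\tag{12}$$

**Step 4: The correction.** Let $\beta=\mathbb P(E=0\mid Y)$. We use twice the following elementary fact. If an event can be predicted from some data with error $o(1)$, then its conditional probability given the data differs from its indicator by $o_P(1)$.

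By Lemma 4, $\mathbb P(E=0\mid X,Y)=\beta/r(0)$. By Step 2 and Lemma 6(a), the test $\xi>L/2$ predicts $E$. Hence
$$r(0)=\beta\,(1+o_P(1))\quad\text{on }\{E=0\}.\tag{13}$$

Now consider a check node. If it is marked, then $Z\ge Z_0\ge q\,e^{-O_P(1)}$ and $Z_1=O_P(1)$. Thus its output has $\ell=\ln(1+Z_1/Z_0)=o_P(1)$. If it is unmarked, then $Z=O_P(1)$. The test $Z>\sqrt q$ therefore predicts the mark.

When at most one input flag is $1$, the inputs $Y_i$ are independent given the flags. It follows that
$$\mathbb P(E=0\mid Y)=\frac{\prod_i\beta_i}Z,\qquad \mathbb P(\text{unmarked}\mid Y)=\frac{\prod_i\beta_i+\sum_i(1-\beta_i)\prod_{j\ne i}\beta_j}Z .$$
On an unmarked check, the second ratio is $1+o_P(1)$. This has two consequences.

First, the output $\beta$ obeys the check rule of $\mathcal T$ up to $o_P(1)$. This also holds on a marked check, where $\beta\le1/Z$. At a bit node, $1-\beta=c\prod_i(1-\beta_i)$ exactly.

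Take a subsequence along which the laws of $(\beta,E)$ at times $t-d$ converge for every $d$. The limits are consistent. Under a consistent law, $\beta>0$ on $\{E=0\}$, so the rules of $\mathcal T$ are almost surely continuous. The limit at time $t$ is therefore $\mathcal T^d$ of a consistent law, for every $d$. By Lemma 12, it equals $\pi$.

Second, suppose that only input $1$ has flag $1$. By (13), the output of the check satisfies
$$\ell-\ell_1=\ln Z-\sum_{i\ge2}\xi_i=\ln\Big(1+\beta_1\sum_{i\ge2}(\beta_i^{-1}-1)\Big)+o_P(1).$$

Finally, on $\{E_{\rm out}=1\}$, Step 2 and Lemma 6(c) give $\ell_{\rm out}=\ln(1/\epsilon)+\sum_i\ell_i+o_P(1)$. With probability tending to one, $L\bar y$ is the sum of the values $\ell$ at the flagged inputs of the unmarked checks. Each of the $k$ checks is unmarked with conditional probability $p\to1/k$.

Thus, given $E_{\rm out}=1$, the variable $L(y_{\rm out}-\bar y)$ converges in law to a variable with mean $\ln(1/\epsilon)+J$. It is uniformly integrable by (10). Both $y_{\rm out}$ and $\bar y$ are $o_P(1)$ on this event, and $\varphi'(0)=\ln\rho/(\rho-1)$. Therefore
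$$\mathbb E[\varphi(y_{\rm out})-\varphi(\bar y);E_{\rm out}=1]=\frac{x_*\kappa}{\epsilon L}+o(1/L).$$
Add this to (12) and substitute (3). The result is (4). ∎

### C. Proof of Lemma 15

The process started from $x$ is weaker than the process started from $1$. If DE succeeds, its posterior therefore tends to uniform. Then $y\to1$ in probability and $w_t\to x$.

Conversely, suppose $w_t\ge\eta$. Since $\varphi(y)\le y$, the event $\mathcal H=\{E=1,\ y\ge\eta/2\}$ has probability at least $\eta/2$. Let $\mu'$ be the law of $X$ given $Y$ and $\mathcal H$. On $\mathcal H$ we have $\mu(X)\le q^{-\eta/2}$, so
$$\max_j\mu'(j)\le q^{-\eta/2}/\mathbb P(\mathcal H\mid Y).$$

Call $Y$ *good* if $\mathbb P(\mathcal H\mid Y)\ge q^{-\eta/4}$. Given $\mathcal H$, this has probability $1-o(1)$. For good $Y$, Parseval's identity gives $\sum_v|\widehat{\mu'}(v)|^2\le q^{1-\eta/4}$. By dilation invariance, for each $v\ne0$,
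$$\mathbb E\big[|\widehat{\mu'}(v)|^2;\ Y\text{ good}\ \big|\ \mathcal H\big]\le2q^{-\eta/4}.$$

Fix $d$ with $k^d\eta>8$, and run $d$ more iterations. Let $\mathcal G$ be the event that all of the following hold:

- the output flag is $1$;
- the witness tree passes through the first input of every check that it meets in these $d$ iterations, with no marks;
- all $k^d$ time-$t$ observations that it reaches satisfy $\mathcal H$.

Then $\mathbb P(\mathcal G)\ge p_0$, where $p_0>0$ depends only on $\eta$ and the degrees.

Given $\mathcal G$, the root value is the sum of the $k^d$ values reached, and the side inputs carry no information about them. The posterior $\mu''$ given $Y$ and $\mathcal G$ is thus a convolution of $k^d$ independent copies of $\mu'$. Consequently,
$$\mathbb E\Big[\sum_{v\ne0}|\widehat{\mu''}(v)|;\ \text{all good}\ \Big|\ \mathcal G\Big]\le q\,(2q^{-\eta/4})^{k^d/2}=o(1).$$
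By Fourier inversion, $q\min_j\mu''(j)\ge1/2$ with conditional probability $1-o(1)$.

The event $\mathcal G$ is disjoint from $\{E=0\}$, on which $X$ is uniform given $Y$. Adding the contributions of these two events, for large $q$ we get
$$u\le x-p_0/4<x_-\quad\text{after }t+d\text{ iterations}.$$

It remains to pass to the start $x_0=1$. The value of $u$ after $t+d$ iterations is a polynomial in $x_0$. So it remains below $x_-$ for all $x_0$ close enough to $x$.

The iterates of $f_c$ from $1$ decrease to $x$. By Lemma 5(a) and (b), the process started from $1$ is eventually weaker than such a start observation. It therefore reaches $u<x_-$. Lemma 5(a) then gives $u\to0$, and DE succeeds. ∎
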